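\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\KL}{KL}

\title{Subspace-constrained coordinate descent for strongly convex functions: near-optimal query complexity for every known curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate methods minimize a function by reading a few partial derivatives at a time. Suppose that $f:\R^n\to\R$ is $\mu$-strongly convex and that its curvature is bounded above by a known matrix $A$. Accelerated coordinate descent then reads about $\sum_i\sqrt{A_{ii}/\mu}$ partial derivatives, a number that one large eigenvalue can inflate without limit. Subspace constraints are known to remove such outliers when $f$ is a quadratic with Hessian $A$. We show that they do so for every function in the class, and we determine the resulting complexity. For every $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the number of partial derivatives that a randomized algorithm needs to reach a small relative error $\epsilon\le c/n^2$ is
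\[
\sum_{i=1}^n\min\bigl\{i,\sqrt{\lambda_i/\mu}\bigr\},
\]
up to factors polylogarithmic in $n$, $\lambda_1/\mu$ and $1/\epsilon$. In particular, up to these factors, $r$ large outliers add only $r^2$ queries. The algorithm combines nested Nystr\"om approximations with a cutting-plane scheme whose cuts are built from sampled gradient entries. The lower bound holds even for quadratics, and even if directional derivatives and function values are available. Our results count queries, not arithmetic operations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many large problems $\min_{x\in\R^n}f(x)$ are solved by methods that see only a few entries of the gradient at a time. A basic measure of their cost is the total number of partial derivatives read. We study this cost for the class $\mathcal F(A,\mu)$ of differentiable functions that satisfy
\begin{equation}\label{eq:class}
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac12\|y-x\|_A^2\qquad\text{for all }x,y\in\R^n.
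\end{equation}
The number $\mu>0$ and the matrix $A\succeq\mu I$ are known to the algorithm, and $f$ is not. For example, a regularized loss $\sum_j\ell_j(a_j^\top x)+\frac\mu2\|x\|^2$ with $0\le\ell_j''\le1$ satisfies \eqref{eq:class} with $A=\mu I+\sum_ja_ja_j^\top$. Such matrices often have a few very large eigenvalues. Given a starting point $x^0$, we call $x$ an \emph{$\epsilon$-solution} if $f(x)-f^*\le\epsilon(f(x^0)-f^*)$, where $f^*=\min f$.

\paragraph{Acceleration and cutting planes.}
There are two classical bounds. Accelerated coordinate descent finds an $\epsilon$-solution with $O(\sum_i\sqrt{A_{ii}/\mu}\,\log(1/\epsilon))$ partial derivatives \cite{AQRY,NS}. Cutting-plane methods use about $n$ full gradients, or $n^2$ partial derivatives, and depend only logarithmically on the conditioning \cite{BV}. Neither bound is satisfactory for a problem that is badly conditioned in a few directions and well-conditioned in all the others.

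\paragraph{Subspace constraints.}
For the quadratic $\frac12x^\top Ax-b^\top x$, Lok and Rebrova \cite{LR} proposed \emph{subspace-constrained randomized coordinate descent} (SC-RCD). It selects a small set $S$ of pivots that gives a good Nystr\"om approximation of $A$, and keeps all iterates in the affine subspace $\{x:A_{S,:}x=b_S\}$. Its rate is governed by the Schur complement of $A_{S,S}$, so the largest eigenvalues drop out. They ask whether such constraints can also speed up methods for nonlinear problems.

The obstacle is that $A$ is now only an upper bound. In the outlying directions the actual curvature can lie anywhere between $\mu$ and $\|A\|$, and it can change from point to point. The right-hand side $A_{S,:}x^*$ of the constraint is therefore unknown. With $r$ outliers, finding it is an ill-conditioned convex problem that calls for about $r$ cuts. If each cut uses a full gradient, this alone costs $nr$ queries.

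\paragraph{Key question.}
\emph{For a given matrix $A$, how many partial derivatives are needed to minimize every function in $\mathcal F(A,\mu)$, and how much do large spectral outliers add?}

\subsection{Notation}

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n\ge\mu$, and $\kappa=\lambda_1/\mu$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^\top Ax$, and $x^*$ for the minimizer of $f$. For $S\subseteq[n]$, the columns of $e_S$ are the standard basis vectors indexed by $S$, and $A\langle S\rangle=A_{:,S}(A_{S,S})^{-1}A_{S,:}$ is the Nystr\"om approximation. Relative entropy is denoted by $\KL$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Queries return exact real numbers, and computation between queries is not charged.

\subsection{Main results}\label{sec:main}

Up to logarithmic factors, the answer to the key question is
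\begin{equation}\label{eq:Q}
Q=Q(A,\mu):=\sum_{i=1}^n\min\bigl\{i,\sqrt{\lambda_i/\mu}\bigr\}.
\end{equation}
Note that $n\le Q\le n^2$. The main contribution of this paper is the upper bound.

\paragraph{\textit{I. Coordinate descent with nested subspace constraints}.}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a randomized algorithm that, given $A\succeq\mu I$, $x^0$ and $\epsilon\in(0,1/2]$, returns an $\epsilon$-solution with probability one for every $f\in\mathcal F(A,\mu)$. It accesses $f$ only through partial derivatives, and the expected number of them is at most
\[
C\,Q(A,\mu)\log^{16}(2n\kappa)\log(1/\epsilon).
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. We have not optimized the logarithmic factor. The method, stated as Algorithm~\ref{alg}, has three parts.
\begin{itemize}
\item \emph{Nested pivots.} We choose sets $S_0\subseteq S_1\subseteq\dots\subseteq S_J=[n]$, where $S_j$ has at most about $2^j\sqrt Q$ elements. Each round takes a block coordinate descent step on one of them, choosing $S_j$ with probability about $2^{-j}$.
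\item \emph{A learned constraint.} The momentum sequence satisfies a subspace constraint on $S_0$. We keep a log-concave density over its unknown right-hand side together with the free coordinates, use the mean of this density as the momentum point, and update the density by a softened cut.
\item \emph{Sampled cuts.} There are about $\sqrt Q$ rounds, so each cut must be made from about $\sqrt Q$ gradient entries. The occasional large blocks tell us which entries to sample and onto which subspace to project the sample. The resulting vector can be far from the gradient. On average it is accurate in the unknown direction of $x^*$, and that suffices.
\end{itemize}

\begin{remark}[The cost of outliers]
Let $\bar\kappa_r=\frac1{n-r}\sum_{i>r}\lambda_i/\mu$, the analogue of the normalized tail condition number of \cite{LR}. By the Cauchy--Schwarz inequality,
\[
Q\le r^2+\sum_{i>r}\sqrt{\lambda_i/\mu}\le r^2+n\sqrt{\bar\kappa_r}\qquad(0\le r<n).
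\]
Thus the cutting-plane cost of the outliers and the accelerated cost of the tail add. For example, suppose that $\kappa$ is polynomial in $n$ and that $\bar\kappa_r=O(1)$ for $r=\lfloor\sqrt n\rfloor$. Then each halving of the error costs only as many partial derivatives as polylogarithmically many gradients. In contrast, methods that query full gradients need about $r$ of them in the worst case \cite{BHSW}.
\end{remark}

\begin{remark}[Decaying spectra]
Suppose that $\lambda_i/\mu=1+Li^{-2a}$ for a fixed $a>1$. Then $Q=O(n+L^{1/(1+a)})$. For comparison, $\sum_i\sqrt{\lambda_i/\mu}$ has order $n+\sqrt L$. If $A$ has constant diagonal, the bound for accelerated coordinate descent has order $n+\sqrt{nL}$.
\end{remark}

\paragraph{\textit{II. Function values and nonsmooth outliers}.}
The analysis tolerates inexact gradients. It therefore covers finite differences, and also directions in which the curvature is infinite.

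\begin{corollary}\label{cor}
Let $\epsilon\in(0,1/2]$, and let $A$, $\mu$ and a bound $\Delta\ge f(x^0)-f^*$ be given. In each of the following settings, a randomized algorithm finds $x$ with $f(x)-f^*\le\epsilon\Delta$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $f\in\mathcal F(A,\mu)$, it uses at most $CQ\log^{16}(n\kappa/\epsilon)$ function values and no derivatives.
\item[(b)] Let $f(x)=f_0(x)+\varphi(F^\top x)$, where $f_0\in\mathcal F(A,\mu)$, the matrix $F\in\R^{n\times r}$ has orthonormal columns, and $\varphi$ is convex and $G$-Lipschitz. Suppose that $F$ and $G$ are known, and that a query returns one entry of $g(x)$ for a fixed selection $g(x)\in\partial f(x)$. Then the number of queries is at most
\[
C(r^2+Q)\log^{16}\Bigl(\frac{n\kappa}\epsilon\Bigl(1+\frac{G^2}{\mu\Delta}\Bigr)\Bigr).
\]
\end{enumerate}
\end{corollary}

\paragraph{\textit{III. A matching lower bound for every matrix}.}

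\begin{theorem}[Lower bound]\label{thm:lower}
Let $A\succeq\mu I$ be arbitrary and let $\epsilon\le c/n^2$. Consider a randomized algorithm that knows $A$ and $\mu$, and each of whose queries is a value $f(x)$ or a directional derivative $\ip{\nabla f(x)}u$. Suppose that it returns an $\epsilon$-solution with probability at least $2/3$ for every quadratic $f\in\mathcal F(A,\mu)$. Then, on some such quadratic, it makes at least $cQ(A,\mu)/\log(2n)$ queries in expectation.
\end{theorem}

The two theorems have three consequences, each up to logarithmic factors. The complexity does not depend on the eigenvectors of $A$. Derivatives along the coordinate axes are as useful as derivatives along arbitrary directions. General functions in $\mathcal F(A,\mu)$ are no harder than the quadratics in this class.

\subsection{Related works}

\paragraph{Coordinate descent and sketching.}
Randomized coordinate descent and its acceleration were analyzed by Nesterov \cite{Nes}, and the bound $\sum_i\sqrt{A_{ii}/\mu}$ is from \cite{AQRY,NS}. Rodomanov and Kropotov \cite{RK} sample blocks by volume under the same upper bound \eqref{eq:class}. They measure strong convexity in a norm that dominates $\|\cdot\|_A$, so under \eqref{eq:class} alone their guarantee still involves $\lambda_1/\mu$. Yue et al.\ \cite{YYFL} minimize quadratics with about $\sum_i\sqrt{\lambda_i/\mu}$ function values without knowing the Hessian, and give extensions to functions with Lipschitz Hessians. All these bounds grow polynomially with the largest eigenvalue.

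\paragraph{Linear systems with outliers.}
Besides \cite{LR}, the closest work is that of Derezi\'nski and Sidford \cite{DS}. They solve systems that are well-conditioned apart from $r$ large outliers in about $n^2+r^\omega$ operations, where $\omega$ is the matrix multiplication exponent. Our nested pivots follow their idea of a chain of approximations at geometrically spaced scales. In both papers the Hessian is given exactly and arithmetic is counted. We do not improve those running times.

\paragraph{Cutting planes and online learning.}
Gladin et al.\ \cite{Gla} run a cutting-plane method on a block of $r$ variables and an accelerated derivative-free method on the remaining ones. The two costs multiply, giving about $rn\sqrt{\kappa'}$ function values, where $\kappa'$ is the condition number of the large block. Our potential function combines linear coupling \cite{AO}, the center-of-gravity method \cite{BV}, and the relative entropy analysis of exponential weights \cite{HEK}. The accumulation of squared entries in our sampling weights is borrowed from AdaGrad \cite{DHS}.

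\paragraph{Lower bounds.}
Wishart matrices were used as hard instances for full-gradient methods by Braverman et al.\ \cite{BHSW}, and our instance is a direct sum of such matrices. For recent matrix--vector lower bounds see \cite{DEM}, and for function-value lower bounds with scalar smoothness constants see \cite{Dorn}. Theorem~\ref{thm:lower} reduces to the case of a scalar smoothness constant, for which we claim no priority. We prove it in full so that the characterization is self-contained.

\subsection{Organization}

Section~\ref{sec:framework} constructs the nested constraints and states the algorithm. Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app} contains two technical proofs.

\section{A framework of nested subspace constraints}\label{sec:framework}

Let $f$ be $\mu$-strongly convex but not necessarily differentiable, and let $A\succeq\mu I$. In the spirit of \cite{DGN}, we call a map $g:\R^n\to\R^n$ an \emph{$(A,\delta)$-gradient} of $f$ if
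\begin{equation}\label{eq:inexact}
-\delta\le f(y)-f(x)-\ip{g(x)}{y-x}\le\tfrac12\|y-x\|_A^2+\delta\qquad\text{for all }x,y.
\end{equation}
A query returns one entry of $g(x)$. For Theorem~\ref{thm:upper} we only need $g=\nabla f$ and $\delta=0$.

The basic task is to halve a known bound $\Delta\ge f(x^0)-f^*$. Replace $f$ by $x\mapsto(f(x^0+\sqrt{\Delta/\mu}\,x)-f^*)/\Delta$. This replaces $A$ by $A/\mu$ and $\delta$ by $\delta/\Delta$, rescales the answers to queries by a known factor, and preserves $Q$ and $\kappa$. Until Section~\ref{sec:restart} we therefore assume
\begin{equation}\label{eq:normal}
\mu=1,\qquad x^0=0,\qquad f^*=0,\qquad f(0)\le1.
\end{equation}
Strong convexity then gives $\|y-x^*\|^2\le2f(y)$ for all $y$. In particular, $\|x^*\|^2\le2$.

\subsection{Choice of pivots}

We use the following consequence of ridge leverage score sampling.

\begin{theorem}[{\cite[Theorem~3]{MM}}]\label{thm:mm}
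Let $A$ be positive semidefinite, $\lambda>0$, and $D\ge\max\{2,\tr(A(A+\lambda I)^{-1})\}$. Then there is a set $S$ with $|S|\le CD\log D$ and $0\preceq A-A\langle S\rangle\preceq\lambda I$.
\end{theorem}

Let $k=\lceil2\sqrt Q\rceil$, so that $2\le k\le3n$. Define $J$ by $2^{J-1}\le k<2^J$, and set $p_0=1$ and $p_j=2^{1-j}$ for $1\le j\le J$.

\begin{lemma}[Nested pivots]\label{lem:pivots}
There are sets $S_0\subseteq\dots\subseteq S_J=[n]$ with $|S_j|\le C2^jk\log k$ for all $j$, such that
\[
A-A\langle S_{j-1}\rangle\preceq k^2p_j^2I\qquad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
We have $\sqrt{\lambda_i}\le k$ for every $i>k$, since otherwise the first $k$ terms of \eqref{eq:Q} would sum to $k(k+1)/2>Q$. Hence $\sum_{i>k}\sqrt{\lambda_i}\le Q\le k^2$. For $0\le j<J$ and $s=k2^{-j}=kp_{j+1}$, it follows that
\[
\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+s^2}\le k+\sum_{i>k}\frac{\sqrt{\lambda_i}}{2s}\le2^{j+1}k.
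\]
Theorem~\ref{thm:mm} gives a set of size at most $C2^jk\log k$ whose Nystr\"om residual is at most $s^2I$. Let $S_j$ be the union of the sets obtained for $0,\dots,j$. Adding pivots can only decrease the residual. Finally, $|S_J|=n\le Q\le2^Jk$.
\end{proof}

\subsection{Splitting the gradient}

Define
\[
M_j=e_{S_j}(A_{S_j,S_j})^{-1}e_{S_j}^\top,\qquad D_0=M_0,\qquad D_j=M_j-M_{j-1}\quad(j\ge1).
\]
The matrix $A^{1/2}M_jA^{1/2}$ is the orthogonal projector onto $\range(A^{1/2}e_{S_j})$. Therefore $M_jAM_j=M_j$ and $D_j\succeq0$. Also, $AM_jA=A\langle S_j\rangle$ and $M_J=A^{-1}$. For a vector $g\in\R^n$, let
\begin{equation}\label{eq:split}
g^{(j)}=AD_jg,\qquad g^\circ=g-AM_0g=\sum_{j=1}^Jg^{(j)},\qquad\En=\sum_{j=0}^Jp_j\,g^\top D_jg.
\end{equation}
We write $u^{(j)}=g^{(j)}/\|g^{(j)}\|$, with $u^{(j)}=0$ if $g^{(j)}=0$. The whole vector $g^{(j)}$ can be computed from $g_{S_j}$. A single entry $g_i^\circ$ can be computed from $g_i$ and $g_{S_0}$.

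Let $\iota\in\{1,\dots,J\}$ be a random level with $\Pr(\iota\ge j)=p_j$. Then $\En=\E[g^\top M_\iota g]$, which is twice the expected decrease guaranteed for an exact-gradient block step on $S_\iota$. The next lemma lets us charge errors to this decrease.

\begin{lemma}\label{lem:energy}
For any $\gamma_1,\dots,\gamma_J\ge0$,
\[
\Bigl(\sum_{j=1}^J\gamma_j\|g^{(j)}\|\Bigr)^2\le k^2\En\sum_{j=1}^Jp_j\gamma_j^2.
\]
In particular, $\|g^\circ\|^2\le2k^2\En$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pivots}, $AD_jA\preceq A-A\langle S_{j-1}\rangle\preceq k^2p_j^2I$. Hence $\|g^{(j)}\|\le kp_j(g^\top D_jg)^{1/2}$, and the Cauchy--Schwarz inequality gives the first claim. For the second, take $\gamma_j=1$ and use $\sum_{j\ge1}p_j\le2$.
\end{proof}

We next parameterize the constraint. Let $d=|S_0|$ and $W=e_{S_0}(A_{S_0,S_0})^{-1/2}$, so that $M_0=WW^\top$. For $z\in\R^d$ and $w\in\R^n$, define
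\[
\Lambda(z,w)=Wz+(I-M_0A)w.
\]
This point agrees with $w$ outside $S_0$ and satisfies $W^\top A\Lambda(z,w)=z$. The latter equation is the SC-RCD constraint with a variable right-hand side. For all $x$ and $g$,
\begin{equation}\label{eq:lift}
x=\Lambda(W^\top Ax,x),\qquad\ip g{\Lambda(z,w)}=\ip{W^\top g}z+\ip{g^\circ}w,\qquad\|W^\top g\|^2\le\En.
\end{equation}

\subsection{Update rule}

For positive weights $q\in\R^n$, a \emph{$q$-mask} is a random diagonal matrix $\chi$ with independent diagonal entries. The entry $\chi_{ii}$ equals $1/\bar q_i$ with probability $\bar q_i=\min\{1,q_i\}$, and is zero otherwise. Thus
\begin{equation}\label{eq:mask}
\E\chi_{ii}=1,\qquad\E(\chi_{ii}-1)^2\le1/q_i,\qquad\E|\chi_{ii}-1|\le2.
\end{equation}
Once $g_{S_0}$ is known, computing $\chi g^\circ$ takes at most $\sum_iq_i$ queries in expectation.

Algorithm~\ref{alg} has one parameter $\eta\in(0,1/16]$, which determines
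\begin{equation}\label{eq:params}
\theta=\eta/k,\qquad L=\log(n\kappa/\eta),\qquad T=\lceil kL^4/\eta^3\rceil.
\end{equation}
Each of $J$, $\log k$ and $\log T$ is at most $CL$.

\begin{algorithm}[ht]
\caption{Nested subspace-constrained descent, under the normalization \eqref{eq:normal}}\label{alg}
\begin{algorithmic}[1]
\State $y^0\gets0$, \ $\pi_0\gets\mathcal N(0,\kappa I_d)\otimes\mathcal N(0,I_n/k)$, \ $P_0\gets0$, \ $h_i^0\gets1/n$ for all $i$
\For{$t=0,\dots,T-1$}
\State $(z^t,w^t)\gets$ mean of $\pi_t$, \ $x^t\gets(1-\theta)y^t+\theta\Lambda(z^t,w^t)$
\State Write $g=g(x^t)$. Query $g_{S_0}$ and set $a\gets W^\top g$
\State $q_i\gets h_i^t+(P_t)_{ii}+k(w_i^t)^2+k(w_i^t-y_i^t)^2$ for all $i$
\State Independently draw two $q$-masks $\chi',\chi''$ and a level $\iota_t$ with $\Pr(\iota_t\ge j)=p_j$
\State Query $g$ on $S_{\iota_t}$ and on the supports of $\chi'$ and $\chi''$
\State $\hat\phi\gets\ip a{z^t-W^\top Ay^t}+\ip{\chi'g^\circ}{w^t-y^t}$ \Comment{Estimated slope}
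\State $(\alpha,\beta)\gets(\eta,\eta)$ if $\hat\phi\le1$, and $(\alpha,\beta)\gets(\eta/\hat\phi,\,4\eta/\hat\phi)$ otherwise
\State $y^{t+1}\gets(1-\alpha)y^t+\alpha(x^t-M_{\iota_t}g)$ \Comment{Damped block step}
\State $\hat g\gets P_t\chi''g^\circ$, \ $\ell(z,w):=\beta\bigl(\ip a{z-z^t}+\ip{\hat g}{w-w^t}\bigr)$
\State $\pi_{t+1}\gets$ the density proportional to $\pi_t\exp(-\max\{\ell,-2\eta\})$ \Comment{Soft cut}
\State $P_{t+1}\gets$ orthogonal projector onto $\range(P_t)+\operatorname{span}\{u^{(1)},\dots,u^{(\iota_t)}\}$
\State $h_i^{t+1}\gets h_i^t+\sum_{j=1}^{\iota_t}(u_i^{(j)})^2$ for all $i$
\EndFor
\State \Return $y^t$ for a uniformly random $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

Every $\pi_t$ is log-concave, because $\max\{\ell,-2\eta\}$ is convex. We need two more facts about these densities, both proved in Appendix~\ref{app}. The first says that the normalizing constant of a soft cut is at most $1+O(\eta^2)$, however steep the cut is.

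\begin{lemma}[Soft cuts]\label{lem:cut}
Let $\pi$ be a log-concave density, let $\ell$ be an affine function that vanishes at the mean of $\pi$, and let $0<\eta\le1/16$. Then $Z=\E_\pi\exp(-\max\{\ell,-2\eta\})$ satisfies $1/e\le Z\le1+(144\eta)^2$.
\end{lemma}

\begin{lemma}[Invariant subspace]\label{lem:mean}
For every $t$, we have $w^t\in\range(P_t)$ and $k\|w^t\|^2\le4t$.
\end{lemma}

\section{Analysis of nested subspace-constrained descent}\label{sec:analysis}

\begin{proposition}\label{prop:half}
Assume \eqref{eq:normal}, and let $g$ be an $(A,\delta)$-gradient of $f$ with $\delta\le\eta^2/k$. Then Algorithm~\ref{alg} makes at most $CQL^8/\eta^6$ queries in expectation, and its output $y$ satisfies $\Pr(f(y)>1/2)\le C\eta$.
\end{proposition}

We write $\E_t$ for expectation conditional on all rounds before round $t$. These rounds determine $x^t$. They therefore determine $g=g(x^t)$ and all quantities in \eqref{eq:split}, including those that the algorithm never observes. The algorithm has finitely many random outcomes, so all expectations below are finite.

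\subsection{Error of the sampled cuts}

Fix a round $t$. Let $v=\Lambda(z^t,w^t)$ and $\phi=\ip g{v-y^t}$. Two errors enter the analysis:
\[
\xi=|\hat\phi-\phi|,\qquad\zeta=|\ip{\hat g-g^\circ}{x^*-w^t}|+\|a\|+\|\hat g\|/\sqrt k.
\]
Importance sampling controls the error in the known directions $w^t$ and $w^t-y^t$. For the unknown direction $x^*$, define
\[
\gamma_{t,j}=|\ip{u^{(j)}}{(I-P_t)x^*}|+3\Bigl(\sum_{i=1}^n(P_tx^*)_i^2\min\bigl\{1,(u_i^{(j)})^2/h_i^t\bigr\}\Bigr)^{1/2},\qquad\Gamma_t=\sum_{j=1}^Jp_j\gamma_{t,j}^2.
\]

\begin{lemma}[Error in one round]\label{lem:error}
We have $\E_t\xi^2\le2k\En$ and $\E_t\zeta\le\sqrt{\En}\,(5\sqrt k+k\sqrt{\Gamma_t})$.
\end{lemma}

\begin{proof}
By \eqref{eq:lift}, $\hat\phi-\phi=\ip{(\chi'-I)g^\circ}{w^t-y^t}$. Since $q_i\ge k(w_i^t-y_i^t)^2$, equation \eqref{eq:mask} and Lemma~\ref{lem:energy} give $\E_t\xi^2\le\|g^\circ\|^2/k\le2k\En$.

Since $q_i\ge(P_t)_{ii}$, we also have
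\[
\E_t\|\hat g\|^2\le\|P_tg^\circ\|^2+\sum_i(g_i^\circ)^2(P_t)_{ii}/q_i\le2\|g^\circ\|^2\le4k^2\En.
\]
Thus the last two terms of $\zeta$ contribute at most $\sqrt{\En}+2\sqrt{k\En}$. For the first term, $P_tw^t=w^t$ gives
\begin{equation}\label{eq:three}
\ip{\hat g-g^\circ}{x^*-w^t}=-\ip{(\chi''-I)g^\circ}{w^t}+\ip{(\chi''-I)g^\circ}{P_tx^*}-\ip{g^\circ}{(I-P_t)x^*}.
\end{equation}
As $q_i\ge k(w_i^t)^2$, the first summand has expected absolute value at most $\sqrt{2k\En}$.

Now let $\|u\|\le1$, put $s=P_tx^*$, and let $\mathcal I=\{i:u_i^2\le h_i^t\}$. We use the variance bound in \eqref{eq:mask} on $\mathcal I$, together with $q_i\ge h_i^t$. Outside $\mathcal I$ we use the first-moment bound and the Cauchy--Schwarz inequality. This gives
\[
\E_t|\ip{(\chi''-I)u}s|\le\Bigl(\sum_{i\in\mathcal I}\frac{s_i^2u_i^2}{h_i^t}\Bigr)^{1/2}+2\Bigl(\sum_{i\notin\mathcal I}s_i^2\Bigr)^{1/2}\le3\Bigl(\sum_is_i^2\min\{1,u_i^2/h_i^t\}\Bigr)^{1/2}.
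\]
Substitute $g^\circ=\sum_j\|g^{(j)}\|u^{(j)}$ into the last two summands of \eqref{eq:three}. They contribute at most $\sum_j\gamma_{t,j}\|g^{(j)}\|$, which is at most $k\sqrt{\En\Gamma_t}$ by Lemma~\ref{lem:energy}. Adding the contributions proves the claim.
\end{proof}

The next lemma is the reason that sampled cuts suffice. Whenever a level is observed, its error in the direction of $x^*$ is paid for by an increase of $P_t$ or $h^t$, and the total of these payments is polylogarithmic.

\begin{lemma}[Total error]\label{lem:total}
We have $\E\sum_{t<T}\Gamma_t\le CL^4$.
\end{lemma}

\begin{proof}
The numbers $\gamma_{t,j}$ are determined before $\iota_t$ is drawn, so $\Gamma_t=\E_t\sum_{j\le\iota_t}\gamma_{t,j}^2$. It suffices to show that $\sum_t\sum_{j\le\iota_t}\gamma_{t,j}^2\le CL^4$ for every outcome. We treat the two parts of $\gamma_{t,j}$ separately.

If $j\le\iota_t$, then $u^{(j)}\in\range(P_{t+1})$, and so
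\[
|\ip{u^{(j)}}{(I-P_t)x^*}|\le\|(P_{t+1}-P_t)x^*\|.
\]
The vectors $(P_{t+1}-P_t)x^*$ are projections of $x^*$ onto mutually orthogonal subspaces. Hence the squares of the first parts sum to at most $J\|x^*\|^2\le2J$.

For the second parts, use $\min\{1,s\}\le2\log(1+s)$ for $s\ge0$. For each coordinate $i$,
\[
\sum_{t<T}\sum_{j\le\iota_t}\min\bigl\{1,(u_i^{(j)})^2/h_i^t\bigr\}\le2J\sum_{t<T}\log\frac{h_i^{t+1}}{h_i^t}\le2J\log(1+nJT)\le CL^2.
\]
So the squares of the second parts sum to at most $CL^2\sum_i\max_{t<T}(P_tx^*)_i^2$.

We bound this last sum by the Rademacher--Menshov argument. For a dyadic interval $I=[t_1,t_2)\subseteq[0,T)$, put $s_I=(P_{t_2}-P_{t_1})x^*$. Each $[0,t)$ is a disjoint union of at most $1+\log_2T$ dyadic intervals. Hence
\[
\max_{t<T}(P_tx^*)_i^2\le(1+\log_2T)\sum_I(s_I)_i^2.
\]
For intervals of one fixed length, orthogonality gives $\sum_I\|s_I\|^2\le\|x^*\|^2$. There are at most $1+\log_2T$ lengths. Summing over $i$ gives $\sum_i\max_t(P_tx^*)_i^2\le2(1+\log_2T)^2\le CL^2$.
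\end{proof}

\subsection{Convergence}

Let $z^*=W^\top Ax^*$ and $\nu=\mathcal N(z^*,I_d)\otimes\mathcal N(x^*,I_n/k)$. We use the potential
\[
\Phi_t=f(y^t)/\theta+\KL(\nu\,\|\,\pi_t)\ge0.
\]
Note that $\|z^*\|^2=(x^*)^\top A\langle S_0\rangle x^*\le2\kappa$ and $d\le CkL$. The formula for the relative entropy of two Gaussians gives
\begin{equation}\label{eq:phi0}
\Phi_0\le\frac k\eta+\frac d2\log\kappa+\frac{\|z^*\|^2}{2\kappa}+\frac{k\|x^*\|^2}2\le C\eta^2T.
\end{equation}
This is the only place in the proof of Proposition~\ref{prop:half} where the size of the outliers matters.

\begin{lemma}[Potential decrease]\label{lem:drift}
Under the assumptions of Proposition~\ref{prop:half},
\[
\E_t\Phi_{t+1}\le\Phi_t-\eta\min\{1,f(y^t)\}+C\eta^2(1+k\Gamma_t).
\]
\end{lemma}

\begin{proof}
Write $x=x^t$, $y=y^t$ and $M=M_{\iota_t}$. Put
\[
\psi=\frac{f(x)-f(y)-\delta}\theta,\qquad m=\ip g{v-x^*}.
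\]
Recall that $x-y=\theta(v-y)$ and $v-x=(1-\theta)(v-y)$. Apply the left inequality of \eqref{eq:inexact} at $x$, first with $y$ and then with $x^*$. This gives $\psi\le\phi$ and $m\ge(1-\theta)\phi+f(x)-\delta$. Since $f(x)-\delta=f(y)+\theta\psi$ and $f(x)\ge0$, we obtain
\begin{equation}\label{eq:convex}
\psi\le\phi,\qquad m\ge\psi+f(y),\qquad m\ge(1-\theta)\phi-\delta.
\end{equation}

\emph{The block step.} The right inequality of \eqref{eq:inexact} and $MAM=M$ give $f(x-Mg)\le f(x)-\frac12g^\top Mg+\delta$. We have $0<\alpha\le\eta$ and $\delta\le\eta\theta$. By convexity of $f$,
\begin{equation}\label{eq:block}
\frac{f(y^{t+1})-f(y)}\theta\le\alpha\psi-\alpha\frac{g^\top Mg}{2\theta}+2\eta^2.
\end{equation}

\emph{The cut.} By \eqref{eq:lift}, $m=\ip a{z^t-z^*}+\ip{g^\circ}{w^t-x^*}$. Under $\nu$, the variable $\ell/\beta$ is therefore Gaussian with mean $-m+\ip{\hat g-g^\circ}{x^*-w^t}$ and variance $\|a\|^2+\|\hat g\|^2/k$. Thus $\E_\nu|\ell+\beta m|\le\beta\zeta\le4\alpha\zeta$. If $Z$ is the normalizing constant of the update, Lemma~\ref{lem:cut} gives
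\begin{equation}\label{eq:kl}
\begin{aligned}
\KL(\nu\,\|\,\pi_{t+1})-\KL(\nu\,\|\,\pi_t)&=\E_\nu\max\{\ell,-2\eta\}+\log Z\\
&\le\max\{-\beta m,-2\eta\}+4\alpha\zeta+C\eta^2.
\end{aligned}
\end{equation}

\emph{Combining the two.} We claim that
\begin{equation}\label{eq:cases}
\alpha\psi+\max\{-\beta m,-2\eta\}\le-\eta\min\{1,f(y)\}+5\alpha\xi.
\end{equation}
If $\hat\phi\le1$, then $\alpha=\beta=\eta$. By \eqref{eq:convex}, $\eta(\psi-m)\le-\eta f(y)$ and $\eta\psi-2\eta\le\eta(1+\xi)-2\eta$. These two bounds give \eqref{eq:cases}. If $\hat\phi>1$, then $\alpha\hat\phi=\eta$, so $\alpha\psi\le\eta+\alpha\xi$. Since $\theta+\delta\le1/2$, we also have
\[
\beta m\ge4\alpha\bigl((1-\theta)(\hat\phi-\xi)-\delta\bigr)\ge2\eta-4\alpha\xi.
\]
The left side of \eqref{eq:cases} is then at most $-\eta+5\alpha\xi$, which proves the claim.

By \eqref{eq:block}, \eqref{eq:kl} and \eqref{eq:cases},
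\[
\Phi_{t+1}-\Phi_t\le-\eta\min\{1,f(y)\}+C\eta^2+\alpha\Bigl[5\xi+4\zeta-\frac{g^\top Mg}{2\theta}\Bigr].
\]
If $\En=0$, then $g=0$ and the bracket vanishes. Suppose that $\En>0$. Given the past, $\alpha$ and $\xi$ depend only on $\chi'$, while $\zeta$ depends only on $\chi''$ and $M$ only on $\iota_t$. Average first over $\chi''$ and $\iota_t$. Using $s\le\En/(4\theta)+\theta s^2/\En$ twice, the bracket becomes
\[
5\xi+4\E_t\zeta-\frac{\En}{2\theta}\le\frac\theta{\En}\bigl(25\xi^2+16(\E_t\zeta)^2\bigr).
\]
The right side is nonnegative, so we may replace $\alpha$ by its upper bound $\eta$ and then average over $\chi'$. By Lemma~\ref{lem:error}, the result is at most $C\eta\theta(k+k^2\Gamma_t)=C\eta^2(1+k\Gamma_t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
By Lemma~\ref{lem:total} and \eqref{eq:params}, $\E\sum_{t<T}(1+k\Gamma_t)\le CT$. Summing Lemma~\ref{lem:drift} and using \eqref{eq:phi0}, we get
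\begin{equation}\label{eq:summed}
\E\Phi_t+\eta\sum_{s<t}\E\min\{1,f(y^s)\}\le C\eta^2T\qquad(0\le t\le T).
\end{equation}
Taking $t=T$ shows that the output satisfies $\E\min\{1,f(y)\}\le C\eta$. Markov's inequality gives $\Pr(f(y)>1/2)\le C\eta$.

It remains to count queries. The expected size of the block $S_{\iota_t}\supseteq S_0$ is at most $\sum_jp_j|S_j|\le CJk\log k\le CT$. The two masks cost at most $2\E\sum_iq_i$, where
\[
\sum_iq_i\le\sum_ih_i^t+\tr P_t+3k\|w^t\|^2+2k\|y^t\|^2.
\]
Since $\E\iota_s\le2$, the first two terms together have expectation at most $1+4T$. The third is at most $12T$ by Lemma~\ref{lem:mean}. For the fourth, $\|y^t\|^2\le4+4f(y^t)$, and \eqref{eq:summed} gives $k\E f(y^t)\le k\theta\E\Phi_t\le CT$. Each round therefore costs at most $CT$ queries in expectation. The total is at most $CT^2\le CQL^8/\eta^6$.
\end{proof}

\subsection{Restarts and overall complexity}\label{sec:restart}

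We now drop the normalization \eqref{eq:normal}.

\begin{lemma}\label{lem:restart}
Let $N\ge1$ be an integer and let $\Delta\ge f(x^0)-f^*$ be given. Suppose that $g$ is an $(A,\delta)$-gradient of $f$ with $\delta\le c2^{-N}\Delta/(nN^2)$. Then, with probability at least $2/3$, one can find $x$ with $f(x)-f^*\le2^{-N}\Delta$. The number of queries is always at most $CQN^8\log^8(2n\kappa N)$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg} $N$ times in succession, rescaled for the bounds $\Delta,\Delta/2,\dots,2^{1-N}\Delta$. Take $\eta=c_0/N$, with $c_0$ small enough that the failure probability in Proposition~\ref{prop:half} is at most $1/(6N)$. Since $k\le3n$, the condition on $\delta$ holds in every run if $c\le c_0^2/3$. Abort, returning $x^0$, if a run is about to exceed $6N$ times the query bound of Proposition~\ref{prop:half}. Given that all earlier runs succeeded, a run fails or aborts with probability at most $1/(3N)$. A union bound gives the success probability. The number of queries is at most $6N^2\cdot CQL^8/\eta^6$.
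\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The quantity $\Delta(x)=\|\nabla f(x)\|^2/(2\mu)$ costs $n\le Q$ queries. By \eqref{eq:class},
\[
f(x)-f^*\le\Delta(x)\le\kappa(f(x)-f^*).
\]
At the current point $x$, stop if $\Delta(x)=0$. Otherwise apply Lemma~\ref{lem:restart} with $\delta=0$, $\Delta=\Delta(x)$ and $N=\lceil\log_2(2\kappa^2)\rceil$. Move to the resulting point $x'$ only if $\Delta(x')\le\Delta(x)/(2\kappa)$. This test is passed with probability at least $2/3$, and passing it implies $f(x')-f^*\le(f(x)-f^*)/2$. So $\lceil\log_2(1/\epsilon)\rceil$ moves produce an $\epsilon$-solution. Each move takes at most $3/2$ attempts in expectation, and each attempt costs at most $CQ\log^{16}(2n\kappa)$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We apply Lemma~\ref{lem:restart} with $N=\lceil\log_2(1/\epsilon)\rceil$ and $\delta=c2^{-N}\Delta/(nN^2)$.

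(a) Let $g_i(x)=(f(x+he_i)-f(x))/h$ with $h=\sqrt{2\mu\delta}/\tr A$. By \eqref{eq:class}, $|g_i(x)-\partial_if(x)|\le hA_{ii}/2$, so $\|g(x)-\nabla f(x)\|\le\sqrt{2\mu\delta}$. Hence
\[
|\ip{g(x)-\nabla f(x)}{y-x}|\le\delta+\tfrac\mu2\|y-x\|^2,
\]
and $g$ is a $(2A,\delta)$-gradient. Each entry costs two function values, and $Q(2A,\mu)\le\sqrt2\,Q$.

(b) Any subgradient $s$ of $\varphi$ at $u$ satisfies
\[
0\le\varphi(u')-\varphi(u)-\ip s{u'-u}\le2G\|u'-u\|\le\delta+\frac{G^2}\delta\|u'-u\|^2.
\]
So $g$ is an $(A',\delta)$-gradient for $A'=A+(2G^2/\delta)FF^\top$. We have $\|A'\|/\mu\le\kappa+2G^2/(\mu\delta)$. Also, $\lambda_i(A')\le\lambda_{i-r}(A)$ for $i>r$, and $i\le2(i-r)$ for $i>2r$. Therefore $Q(A',\mu)\le3r^2+2Q(A,\mu)$.
\end{proof}

\section{A lower bound for every curvature matrix}\label{sec:lower}

We assume $\mu=1$ and $x^0=0$. A value or directional derivative of a quadratic is a linear functional of its coefficients. We use the following standard fact, which follows from Fubini's theorem by induction on the number of queries. If a random vector has density $\varrho$ and we observe adaptively chosen linear functionals of it, then its conditional law has density proportional to $\varrho$ on the affine subspace consistent with the answers.

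Call an algorithm a \emph{$q$-solver} if it always makes at most $q$ queries and, for every quadratic in $\mathcal F(A,1)$, returns an $\epsilon$-solution with probability at least $1/2$.

\begin{lemma}\label{lem:wishart}
There is an absolute constant $K\ge100$ such that the following holds. Let $m\in[n]$, and suppose that $s:=\min\{m,\sqrt{\lambda_m}\}\ge K^2\log(2n)$ and $\epsilon\le(Kn)^{-2}$. Then every $q$-solver has $q\ge ms/(128\sqrt K)$.
\end{lemma}

\begin{proof}
\emph{The instance.} Put $p=\lfloor s/(4\sqrt K)\rfloor$, $B=\lfloor m/p\rfloor$ and $\tau=Kp$. Then
\[
p\ge K\log(2n),\qquad B\ge\sqrt K,\qquad ms/(16\sqrt K)\le Bp^2\le n^2.
\]
Suppose for a contradiction that $q\le Bp^2/8$.

Let $H_i=G_iG_i^\top$ for $i\le B$, where the $G_i$ are independent $p\times(p+1)$ standard Gaussian matrices. Each $H_i$ is a Wishart matrix with density proportional to $e^{-\tr H/2}$ on the positive semidefinite cone. Write $x$ in an eigenbasis of $A$, ordered by decreasing eigenvalue, and split its first $Bp$ coordinates into blocks $x_1,\dots,x_B\in\R^p$. Define
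\[
f(x)=\frac12\|x\|^2+\sum_{i=1}^B\Bigl(\frac\tau2x_i^\top H_ix_i-e_1^\top x_i\Bigr).
\]
We have $\|G_i\|\le\sqrt p+\sqrt{p+1}+\sqrt{2p}$ with probability at least $1-e^{-p}$ \cite[Theorem~II.13]{DaS}. So, with probability at least $0.99$, all blocks satisfy $\|H_i\|\le15p$. In that case $f\in\mathcal F(A,1)$, because $1+15\tau p\le s^2\le\lambda_m$.

The first coordinate of $x_i^*$ is $\omega_i=e_1^\top(I+\tau H_i)^{-1}e_1$, and $f(0)-f^*=\frac12\sum_i\omega_i\le B/2$. Any $\epsilon$-solution $\hat x$ therefore satisfies $\|\hat x-x^*\|\le\sqrt{\epsilon B}\le1/\tau$.

The variable $1/(e_1^\top H_i^{-1}e_1)$ is the squared distance from the first row of $G_i$ to the span of the other rows. It is chi-squared with two degrees of freedom, so $\Pr(\omega_i\le1/\tau)\ge e^{-1/2}>0.6$. For large $K$, Hoeffding's inequality shows that at least $B/2$ blocks have $\omega_i\le1/\tau$ with probability at least $0.99$.

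Let $\hat x$ be the output and let $\mathcal G=\{i:e_1^\top\hat x_i\le2/\tau\}$. By averaging, we can fix the random seed so that the following event has probability at least $0.48$:
\begin{equation}\label{eq:event}
\max_i\|H_i\|\le15p,\qquad|\mathcal G|\ge B/2,\qquad\omega_i\le3/\tau\ \text{ for all }i\in\mathcal G.
\end{equation}

\emph{Some block in $\mathcal G$ is nearly singular.} Condition on the answers to the queries, which determine $\mathcal G$. Condition further on the blocks outside $\mathcal G$ and on $\sum_{i\in\mathcal G}\tr H_i$. Then $(H_i)_{i\in\mathcal G}$ is uniform on the compact convex set $\mathcal K$ of positive semidefinite tuples in an affine subspace of dimension
\[
D\ge|\mathcal G|\,p(p+1)/2-q-1.
\]
Suppose that $|\mathcal G|\ge B/2$ and that $\mathcal K$ contains a tuple $H^0$ whose blocks have norm at most $15p$. Both conditions are determined by the data we conditioned on, and both hold on \eqref{eq:event}. The first gives $D\ge Bp^2/8$.

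Put $\rho=24/(Bp^2)$ and $\sigma=15p\rho=360/(Bp)$. If $H\in\mathcal K$ has $H_i\succeq\sigma I$ for all $i\in\mathcal G$, then $(H-\rho H^0)/(1-\rho)\in\mathcal K$. Such tuples thus lie in $\rho H^0+(1-\rho)\mathcal K$, which has conditional probability $(1-\rho)^D\le e^{-3}<0.05$. It follows that, with probability at least $0.4$, some block satisfies
\begin{equation}\label{eq:bad}
\lambda_{\min}(H_i)<\sigma\qquad\text{and}\qquad\omega_i\le3/\tau.
\end{equation}

\emph{Such a block is unlikely.} Let $u$ be a unit eigenvector for the smallest eigenvalue of $H_i$. Under \eqref{eq:bad},
\[
u_1^2\le\omega_i(1+\tau\sigma)\le\frac1p\Bigl(\frac3K+\frac{1080}B\Bigr).
\]
Up to sign, $u$ is uniform on the sphere and independent of the eigenvalues. Hence $\Pr(u_1^2\le b/p)\le\sqrt b$ for all $b>0$. Shifting the Wishart density by $\sigma I$ gives $\Pr(\lambda_{\min}(H_i)<\sigma)=1-e^{-p\sigma/2}\le180/B$. By a union bound, \eqref{eq:bad} holds for some block with probability at most $180\sqrt{3/K+1080/B}$. Since $B\ge\sqrt K$, this is less than $0.4$ for large $K$, a contradiction.
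\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\epsilon\le(Kn)^{-2}$, and let $q_0$ be the worst-case expected number of queries. Stopping the algorithm after $q=\lfloor6q_0\rfloor$ queries gives a $q$-solver, by Markov's inequality.

We first show that $q\ge n$. Take $f(x)=\frac12\|x\|^2-\ip bx$ with $b\sim\mathcal N(0,I)$. An $\epsilon$-solution satisfies $\|\hat x-b\|^2\le\epsilon\|b\|^2$. If $q<n$, then, given the answers, the component of $b$ along some unit vector is still standard normal. The success probability is then at most $\Pr(\|b\|^2>4n)+\sqrt{4n\epsilon}<1/2$, a contradiction.

The terms of \eqref{eq:Q} that are smaller than $K^2\log(2n)$ therefore sum to at most $K^2q\log(2n)$. By Lemma~\ref{lem:wishart}, any other term, with index $m$, is at most $128\sqrt K\,q/m$. Summing over $m$ gives $Q\le Cq\log(2n)$.
\end{proof}

\section{Conclusion}

For every known curvature bound $A$, the number of partial derivatives needed to minimize a $\mu$-strongly convex function to high accuracy is $\sum_i\min\{i,\sqrt{\lambda_i/\mu}\}$, up to logarithmic factors. Subspace constraints thus remove large outliers for general convex functions, at essentially the least possible cost in queries.

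Algorithm~\ref{alg} is not lightweight in the way that SC-RCD is. It computes the mean of a log-concave density in each round, consecutive query points can differ in every coordinate, and we have not analyzed its arithmetic cost. It would be useful to attain the same bound with cheap iterations. It also remains open what the complexity is when only the spectrum of $A$ is known, or when the lower bound $\mu I$ is replaced by a matrix with small outliers.

\appendix
\section{Technical proofs for the soft cuts}\label{app}

We use two facts about a real log-concave random variable $Y$ with mean zero and standard deviation $\sigma>0$ \cite[Lemmas~5.4 and~5.5]{LV}. Each of the events $Y\ge0$ and $Y\le0$ has probability at least $1/e$, and the density of $Y$ is at most $1/\sigma$.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
If $\ell\equiv0$, then $Z=1$. Otherwise $Y=\ell$ is log-concave under $\pi$, with mean zero and some standard deviation $\sigma>0$. The integrand is at least one when $Y\le0$, so $Z\ge1/e$.

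For every real $s$ we have $e^{-\max\{s,-2\eta\}}\le1-s+s^2$. Hence $Z\le1+\sigma^2$, which suffices if $\sigma\le144\eta$. If $\sigma>144\eta$, then $\Pr(Y\ge16\eta)\ge1/e-1/9>1/4$. Since $\eta\le1/16$, we obtain
\[
Z\le\tfrac34e^{2\eta}+\tfrac14e^{-16\eta}\le\tfrac34\bigl(1+\tfrac94\eta\bigr)+\tfrac14(1-8\eta)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Every vector $\hat g$ from an earlier round lies in $\range(P_t)$. The ratio $\pi_t/\pi_0$ is therefore a function of $(z,P_tw)$ alone. Under $\pi_0$, the vector $(I-P_t)w$ is centered and independent of $(z,P_tw)$. It remains centered under $\pi_t$, so $w^t\in\range(P_t)$.

By Lemma~\ref{lem:cut}, each update multiplies the density by at most $e^{2\eta}\cdot e\le e^2$. Hence $\pi_t\le e^{2t}\pi_0$. By Jensen's inequality,
\[
e^{k\|w^t\|^2}\le\E_{\pi_t}e^{k\ip{w^t}w}\le e^{2t}\,\E_{\pi_0}e^{k\ip{w^t}w}=e^{2t+k\|w^t\|^2/2}.
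\]
Taking logarithms gives $k\|w^t\|^2\le4t$.
\end{proof}

\end{document}
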